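# OPTIMAL CHEN-TYPE INEQUALITIES FOR WARPED PRODUCT SUBMANIFOLDS WITH POINTWISE SLANT FACTORS IN KENMOTSU MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hui, Shahid, Pal and Roy bounded from below the second fundamental form of a bi-warped product submanifold of a Kenmotsu manifold with three pointwise slant factors. They assumed that the submanifold is mixed totally geodesic, which removes the contribution of every fibre that is not anti-invariant. We drop this assumption and find the best bounds in terms of the slant functions and the lengths of the gradients of the logarithms of the warping functions. The structure vector field is tangent to the base, and the slant functions of the fibres are positive. Our first inequality holds in every Kenmotsu manifold, and we construct examples with equality at all points. Our second inequality holds in constant curvature $-1$. Its coefficient is strictly larger unless the base or the fibre is anti-invariant. It is best possible in unrestricted codimension, for slant distributions of even rank and under a mild condition on the dimension of the base. As a consequence, in complex Euclidean spaces the factor $\csc^2\theta+\cot^2\theta$ in Şahin's inequality can be raised to $(\csc\theta+\cot\theta)^2$ and no further.

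*Key words and phrases.* Kenmotsu manifold, pointwise slant submanifold, bi-warped product, second fundamental form, best constant.

2020 *Mathematics Subject Classification.* Primary: 53C40. Secondary: 53C15, 53C42.

## 1. Introduction

Let $(M_j,g_j)$, $0\le j\le k$, be Riemannian manifolds and let $f_1,\dots,f_k$ be positive smooth functions on $M_0$. The product of the $M_j$ with the metric
$$g=g_0+f_1^2g_1+\dots+f_k^2g_k$$
is denoted by $M=M_0\times_{f_1}M_1\times\dots\times_{f_k}M_k$. It is a warped product [1] for $k=1$ and a bi-warped product for $k=2$.

Chen [3] proved that a CR-warped product $M_T\times_fM_\perp$ in a Kaehler manifold satisfies $\|h\|^2\ge 2n\|\boldsymbol\nabla\ln f\|^2$, where $h$ is the second fundamental form and $n$ is the dimension of the fibre. Şahin [14] allowed the fibre to be pointwise slant in the sense of [5, 8], with slant function $\theta$, and obtained
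$$\|h\|^2\ge 2n(\csc^2\theta+\cot^2\theta)\|\boldsymbol\nabla\ln f\|^2. \tag{1.1}$$
Contact versions are due to Park [12], and a bi-warped version to Taştan [15]. In these results the base is invariant.

For a slant base, the inequalities in [9, 13] require $M$ to be mixed totally geodesic. Hui, Shahid, Pal and Roy [9, Theorem 7.1] considered a bi-warped product in a Kenmotsu manifold, with $\xi$ tangent to $M_0$, slant functions $\theta_0,\theta_1,\theta_2$ and $n_i=\dim M_i$ for $i=1,2$. They showed that $h(TM_0,TM_1)=h(TM_0,TM_2)=0$ implies
$$\|h\|^2\ge\sum_{i=1}^2n_i\csc^2\theta_0\,(\cos^2\theta_0+\cos^2\theta_i)\,(\|\boldsymbol\nabla\ln f_i\|^2-1). \tag{1.2}$$
This hypothesis makes the $i$-th term vanish wherever $\theta_i\ne\pi/2$. Chen and Uddin observed the same degeneracy in the Kaehler case. They regarded the hypothesis as necessary for deriving an inequality, and therefore gave none for pointwise bi-slant warped products [6, Theorem 4.1 and Remark 4.3].

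We show that the hypothesis can be removed, and we determine the coefficients that then replace those of (1.2). For $\theta_0\in[0,\frac\pi2]$ and $\theta\in(0,\frac\pi2]$, put
$$\mathcal A(\theta_0,\theta)=2\cot^2\theta+\frac{2\cos^2\theta_0}{\sin^2\theta+2\sin^2\theta_0} \tag{1.3}$$
and
$$\mathcal B(\theta_0,\theta)=\begin{cases}\dfrac{2(\cos\theta_0+\cos\theta)^2}{\sin^2\theta+2\sin^2\theta_0},&\text{if }\cos\theta_0\sin^2\theta\ge2\cos\theta\sin^2\theta_0,\\[2ex] 2\cot^2\theta+\cot^2\theta_0,&\text{otherwise.}\end{cases} \tag{1.4}$$
The coefficient $\mathcal A$ is valid in every Kenmotsu manifold and is attained. The coefficient $\mathcal B$ is valid in constant curvature $-1$. It is optimal when the codimension is unrestricted, in the dimensions specified in Theorem 6.1.

The paper is arranged as follows. Sections 2 and 3 contain the notation and the basic identity. Section 4 gives the inequality with coefficient $\mathcal A$ and the examples of equality. Section 5 gives the inequality with coefficient $\mathcal B$, and an additional term for two fibres over an invariant base. Section 6 proves that these two bounds are best possible. Section 7 compares the results with earlier ones.

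## 2. Preliminaries

An almost contact metric manifold $(\bar M,\phi,\xi,\eta,g)$ is Kenmotsu [10] if
$$(\bar\nabla_E\phi)F=g(\phi E,F)\xi-\eta(F)\phi E,\qquad \bar\nabla_E\xi=E-\eta(E)\xi. \tag{2.1}$$
If $(\tilde M,\tilde g)$ is Kaehler, then $\mathbb R\times\tilde M$ with the metric $dt^2+e^{2t}\tilde g$ is Kenmotsu, where $\xi=\partial_t$ and $\phi$ is the complex structure of $\tilde M$ [10]. For $\tilde M=\mathbb C^N$ this is the hyperbolic space $\mathbb H^{2N+1}$ of curvature $-1$.

Let $M$ be a submanifold of $\bar M$ tangent to $\xi$. By (2.1), $h(\xi,\cdot)=0$. For a tangent vector $E$, let $PE$ and $QE$ be the tangential and normal parts of $\phi E$, and put
$$T(E,F,G)=g(h(E,F),QG).$$
The Gauss and Weingarten formulae and (2.1) give, for $F,G\perp\xi$,
$$g((\nabla_EP)F,G)=T(E,G,F)-T(E,F,G). \tag{2.2}$$
We use the same notation for submanifolds of Kaehler manifolds. The Gauss equation is
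$$R(E,F,G,G')=\bar R(E,F,G,G')+g(h(E,G'),h(F,G))-g(h(E,G),h(F,G')). \tag{2.3}$$

In a multiply warped product, let $X,Y$ be lifted from $M_0$, let $U,V$ be lifted from a fibre $M_i$, and let $W,W'$ be lifted from another fibre $M_j$. Then [1, 7]
$$\nabla_XU=\nabla_UX=(X\ln f_i)U,\quad \nabla_UV=\nabla^i_UV-g(U,V)\boldsymbol\nabla\ln f_i,\quad\nabla_UW=0, \tag{2.4}$$
and
$$\begin{aligned}R(X,U,V,Y)&=-f_i^{-1}\operatorname{Hess}f_i(X,Y)\,g(U,V),\\ R(U,W,W',V)&=-g(\boldsymbol\nabla\ln f_i,\boldsymbol\nabla\ln f_j)\,g(U,V)\,g(W,W').\end{aligned} \tag{2.5}$$
Up to the symmetries of $R$, all other components involving more than one factor vanish. In particular, $R(X,Y,U,V)=0$. If $M_i$ has constant curvature $K_i$, then the planes tangent to it have curvature $K_if_i^{-2}-\|\boldsymbol\nabla\ln f_i\|^2$ in $M$.

We shall use Nash's theorem [11] in its local form: every point of a smooth Riemannian manifold has a neighbourhood with a smooth isometric immersion into some $\mathbb R^m$. The target can also be taken to be a unit sphere, since $\mathbb R^m$ covers a flat torus in $S^{2m-1}$.

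## 3. Warped Product Submanifolds with Pointwise Slant Factors

**Definition 3.1.** Let $M=M_0\times_{f_1}M_1\times\dots\times_{f_k}M_k$ be a submanifold of $\bar M$ with $\xi$ tangent to $M_0$. Put $\mathcal D^0=TM_0\cap\xi^\perp$ and $\mathcal D^i=TM_i$ for $i\ge1$. We say that $M$ has *pointwise slant factors* if
$$P\mathcal D^j\subset\mathcal D^j,\qquad P^2=-\cos^2\theta_j\,I\ \text{ on }\mathcal D^j,\qquad 0\le j\le k,$$
where the function $\theta_0$ takes values in $[0,\frac\pi2]$ and the functions $\theta_1,\dots,\theta_k$ take values in $(0,\frac\pi2]$. In a Kaehler manifold the definition is the same, with $\mathcal D^0=TM_0$.

The index $i$ always refers to a fibre. We write
$$n_j=\operatorname{rank}\mathcal D^j,\quad c_j=\cos\theta_j,\quad s_j=\sin\theta_j,\quad d_i=s_i^2+2s_0^2.$$
The rank $n_j$ is even unless $\theta_j\equiv\pi/2$. The spaces $Q\mathcal D^j$ are mutually orthogonal, and $g(QE,QF)=s_j^2g(E,F)$ on $\mathcal D^j$. By (2.1) and (2.4), $\xi\ln f_i=1$. Hence
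$$Z_i:=\boldsymbol\nabla\ln f_i-\xi\in\mathcal D^0,\qquad\|Z_i\|^2=\|\boldsymbol\nabla\ln f_i\|^2-1.$$
Let $h_{jl}$ be the restriction of $h$ to $\mathcal D^j\times\mathcal D^l$, so that $\|h\|^2=\sum_{j,l}\|h_{jl}\|^2$. We put
$$H_i=\frac1{n_i}\operatorname{trace}h_{ii},\qquad \mathcal E_i(h)=2\|h_{0i}\|^2+\|h_{ii}\|^2.$$

The following identity is known; see [6, (4.7)] and [9, Lemma 6.2].

**Lemma 3.1.** *For $X\in\mathcal D^0$ and $U,V\in\mathcal D^i$,*
$$T(X,U,V)=T(U,V,X)+g(PZ_i,X)g(U,V)+g(Z_i,X)g(PU,V). \tag{3.1}$$

*Proof.* By (2.4), $(\nabla_UP)X$ has $\mathcal D^i$-component $g(Z_i,PX)U-g(Z_i,X)PU$. Substitute this in (2.2). □

**Lemma 3.2.** *Let $M'$ be a multiply warped product with pointwise slant factors in a Kaehler manifold $\tilde M$, with warping functions $f_i$ and second fundamental form $h'$. Then $M=\mathbb R\times M'$ has pointwise slant factors in the Kenmotsu manifold $\mathbb R\times\tilde M$. Its slant functions are the same, its warping functions are $e^tf_i$, and*
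$$\|h\|^2=e^{-2t}\|h'\|^2,\qquad g(Z_i,Z_j)=e^{-2t}\tilde g(\boldsymbol\nabla'\ln f_i,\boldsymbol\nabla'\ln f_j).$$

*Proof.* The induced metric is $(dt^2+e^{2t}g_0)+\sum_i(e^tf_i)^2g_i$. On $TM'$, the operator $P$ is unchanged, and $h=h'$ by (2.4). The formulae follow by scaling. □

Thus examples can be constructed in Kaehler manifolds, and inequalities for Kenmotsu manifolds imply their Kaehler versions.

## 4. Inequality in Kenmotsu Manifolds

Define a symmetric normal-valued form $h^*$ by
$$\begin{aligned}h^*(X,U)&=\frac{g(Z_i,X)}{s_i^2}\,QPU+\frac{g(PZ_i,X)}{d_i}\,QU,\\ h^*(U,V)&=-\frac{2}{d_i}\,g(U,V)\,QPZ_i,\end{aligned} \tag{4.1}$$
for $X\in\mathcal D^0$ and $U,V\in\mathcal D^i$, with all other components zero.

**Theorem 4.1.** *Let $M$ be a multiply warped product with pointwise slant factors in a Kenmotsu manifold. Then*
$$\|h\|^2\ge\sum_{i=1}^kn_i\,\mathcal A(\theta_0,\theta_i)\,(\|\boldsymbol\nabla\ln f_i\|^2-1). \tag{4.2}$$
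*The difference of the two sides is $\|h-h^*\|^2$. In particular, equality holds at a point if and only if $h=h^*$ there.*

*Proof.* Fix $i$ and an orthonormal basis $\{U_a\}$ of $\mathcal D^i$. Since $P$ is skew-symmetric, $\sum_ah(U_a,PU_a)=0$. Lemma 3.1 therefore gives
$$\sum_aT(Z_i,U_a,PU_a)=n_ic_i^2\|Z_i\|^2, \tag{4.3}$$
$$\sum_a\big[T(PZ_i,U_a,U_a)-T(U_a,U_a,PZ_i)\big]=n_ic_0^2\|Z_i\|^2. \tag{4.4}$$
Multiply (4.3) by $2/s_i^2$ and (4.4) by $2/d_i$, and add. The result is
$$2\langle h_{0i},h^*_{0i}\rangle+\langle h_{ii},h^*_{ii}\rangle=n_i\mathcal A(\theta_0,\theta_i)\|Z_i\|^2.$$
From (4.1) we also have
$$\mathcal E_i(h^*)=n_i\|Z_i\|^2\Big(\frac{2c_i^2}{s_i^2}+\frac{2c_0^2s_i^2}{d_i^2}+\frac{4c_0^2s_0^2}{d_i^2}\Big)=n_i\mathcal A(\theta_0,\theta_i)\|Z_i\|^2.$$
Consequently,
$$\mathcal E_i(h)=n_i\mathcal A(\theta_0,\theta_i)\|Z_i\|^2+\mathcal E_i(h-h^*). \tag{4.5}$$
Now sum over $i$ and add the remaining components of $h$, on which $h^*$ vanishes. □

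*Example* 4.1. Let $n_0,\dots,n_k$ be positive even integers and let $\theta_0\in[0,\frac\pi2]$ be a constant. The real subspace
$$L=\{(z\cos\tfrac{\theta_0}2,\ \bar z\sin\tfrac{\theta_0}2):z\in\mathbb C^{n_0/2}\}\subset\mathbb C^{n_0}$$
has slant angle $\theta_0$. Take constants $a_i\ge0$ and arbitrary smooth functions $f_i>\sqrt{a_i}$ on an open set $O\subset L$. We construct a submanifold with warping functions $f_i$ and with $\cos\theta_i=a_i/f_i^2$, for which $h=h^*$ everywhere.

Extend $f_i$ to a neighbourhood $\hat O$ of $O$ in $\mathbb C^{n_0}$, keeping $f_i>\sqrt{a_i}$. The normal derivatives along $O$ can be prescribed freely. We choose them so that the component of the gradient of $\ln f_i$ normal to $L$ is
$$\frac2{d_i}\,QPZ_i, \tag{4.6}$$
where $Z_i$ now denotes its component along $L$.

On $\hat O\times\mathbb C^{n_1}\times\dots\times\mathbb C^{n_k}$, consider the potential
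$$|z|^2+\sum_i\big(2f_i(z)^2|\operatorname{Im}\zeta_i|^2+a_i\Lambda(\zeta_i)\big),$$
where
$$\Lambda(\zeta)=\tfrac12\sum_l\big(|\zeta^{2l-1}+\mathbf i\zeta^{2l}|^2-|\zeta^{2l-1}-\mathbf i\zeta^{2l}|^2\big).$$
Along $\hat M=\{\operatorname{Im}\zeta_1=\dots=\operatorname{Im}\zeta_k=0\}$, its complex Hessian is block diagonal, with eigenvalues $1$ and $f_i^2\pm a_i$. It therefore defines a Kaehler metric near $\hat M$. With $y_i=\operatorname{Re}\zeta_i$, the metric and the Kaehler form induced on $\hat M$ are
$$|dz|^2+\sum_if_i^2|dy_i|^2\quad\text{and}\quad\omega_{\mathbb C^{n_0}}+\sum_ia_i\sum_ldy_i^{2l-1}\wedge dy_i^{2l}.$$
Thus $\hat M$ has an invariant base and fibres with $\cos\theta_i=a_i/f_i^2$. Its normal bundle is $\bigoplus_iQ\mathcal D^i$.

For a fixed point $(z,y_1,\dots,y_k)$ of $\hat M$, the reflection $\zeta_i\mapsto2y_i-\zeta_i$ changes the potential by a pluriharmonic function. It is therefore an isometry preserving $\hat M$. Its differential at that point is $-1$ on $\mathcal D^i\oplus Q\mathcal D^i$ and $+1$ on the orthogonal complement. Applying all these reflections, we see that the second fundamental form $\hat h$ of $\hat M$ has only the components $\hat h_{0i}$, and that $\hat h_{0i}$ takes values in $Q\mathcal D^i$.

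Let $M'\subset\hat M$ be obtained by restricting the base to $O$. By (2.4) and (4.6), its second fundamental form in the Kaehler manifold satisfies $h_{ii}=h^*_{ii}$. Its other components are restrictions of those of $\hat h$. Since $h_{0i}$ takes values in $Q\mathcal D^i$, it is determined by (3.1), which gives $h_{0i}=h^*_{0i}$. Hence $h=h^*$.

By Lemma 3.2, equality holds in (4.2) at every point of $\mathbb R\times M'$. The angles and the vectors $Z_i$ at a given point are arbitrary, so (4.2) is best possible.

## 5. Inequalities in Constant Curvature

The next proof uses the Gauss equation for the component $R(X,Y,U,V)$, in the spirit of Chen's study of CR-products [2].

**Theorem 5.1.** *Let $M$ be a multiply warped product with pointwise slant factors in a Kenmotsu manifold of constant curvature $-1$. Then*
$$\|h\|^2\ge\sum_{i=1}^kn_i\,\mathcal B(\theta_0,\theta_i)\,(\|\boldsymbol\nabla\ln f_i\|^2-1). \tag{5.1}$$
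*If equality holds on an open set, then $(\cos\theta_i)Z_i=0$ on that set for every $i$.*

*Proof.* Fix a point and a fibre, and drop the index $i$ from $n,c,s,d,Z,H$. Put $\rho=\|Z\|$. It suffices to prove
$$\mathcal E_i(h)\ge n\,\mathcal B(\theta_0,\theta_i)\rho^2. \tag{5.2}$$
If $c_0c=0$, then $\mathcal B=\mathcal A$ and (4.5) applies. So assume that $c_0$, $c$ and $\rho$ are positive.

Put $e=Z/\rho$ and $e'=Pe/c_0$. These vectors are orthonormal, and $J=P/c$ is an orthogonal complex structure on $\mathcal D^i$. Give $(T^\perp M)^n$ the inner product $\langle\alpha,\beta\rangle=\frac1n\sum_ag(\alpha_a,\beta_a)$. For an orthonormal basis $\{U_a\}$ of $\mathcal D^i$, define
$$\alpha_a=h(e,U_a),\qquad\beta_a=h(e',JU_a),\qquad q_a=QJU_a.$$
Then $|q|=s$, and Lemma 3.1 gives
$$\langle\alpha,q\rangle=\rho c,\qquad\langle\beta,q\rangle=\rho c_0+g(H,Qe'). \tag{5.3}$$

Both $R(e,e',U,V)$ and $\bar R(e,e',U,V)$ vanish. By (2.3), the form $(U,V)\mapsto g(h(e,U),h(e',V))$ is symmetric. Its trace against the skew-symmetric operator $J$ is zero, so
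$$\langle\alpha,\beta\rangle=0. \tag{5.4}$$

Define $x\ge0$ by $\rho^2x^2=|\alpha|^2+|\beta|^2$, and let $\rho y$ be the length of the projection of $H$ onto $Q\mathcal D^0$. Then
$$\|h_{0i}\|^2\ge n\rho^2x^2,\qquad\|h_{ii}\|^2\ge n\|H\|^2\ge n\rho^2y^2. \tag{5.5}$$
We have $|\alpha|\le\rho x$, and $|\alpha+\beta|=\rho x$ by (5.4). Hence (5.3) yields
$$sx\ge c,\qquad sx+s_0y\ge c+c_0. \tag{5.6}$$
The second inequality and the Cauchy–Schwarz inequality give
$$2x^2+y^2\ge\frac{2(c+c_0)^2}{d}.$$
This proves (5.2) in the first case of (1.4).

In the second case $c_0s^2<2cs_0^2$, so $s_0>0$. By convexity and (5.6),
$$\begin{aligned}2x^2+y^2-\frac{2c^2}{s^2}-\frac{c_0^2}{s_0^2}&\ge\frac{4c}{s^2}(sx-c)+\frac{2c_0}{s_0^2}(s_0y-c_0)\\&\ge\Big(\frac{4c}{s^2}-\frac{2c_0}{s_0^2}\Big)(sx-c)\ge0.\end{aligned}$$
This completes the proof of (5.1).

Suppose now that equality holds on an open set on which $c\rho>0$ for some $i$. Then equality holds in (5.2) there. By (5.5), or by (4.5) at points where $c_0=0$, we get $h(U,V)=g(U,V)H$ on $\mathcal D^i$, with $H\in Q\mathcal D^0$. Hence the leaves of $\mathcal D^i$ are totally umbilical in $\bar M$, with mean curvature vector $\Xi=H-Z-\xi$.

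Since $n\ge2$ and the ambient curvature is constant, the Codazzi equation gives $\bar\nabla_U\Xi=-\|\Xi\|^2U$. Also $g(\phi\Xi,V)=0$ for $V\in\mathcal D^i$. Differentiate this relation along $U$. Using (2.1), $\eta(\Xi)=-1$ and $\bar\nabla_UV\in\mathcal D^i\oplus\mathbb R\Xi$, we find
$$0=(1-\|\Xi\|^2)\,g(PU,V)=-(\rho^2+\|H\|^2)\,g(PU,V).$$
This contradicts $c\rho>0$. □

*Remark* 5.1. In the two cases of (1.4), the difference $\mathcal B-\mathcal A$ equals
$$\frac{4c\,(c_0s^2-cs_0^2)}{s^2d}\qquad\text{and}\qquad\frac{c_0^2s^2}{s_0^2d},$$
respectively. Hence $\mathcal B>\mathcal A$ exactly when both angles are less than $\pi/2$.

Over an invariant base, two fibres also contribute a joint term.

**Theorem 5.2.** *In Theorem 5.1, let $k=2$ and $\theta_0=0$. Then*
$$\|h\|^2\ge2\sum_{i=1}^2n_i\cot^2\frac{\theta_i}2\,\|Z_i\|^2+2\sqrt{n_1n_2}\,|g(Z_1,Z_2)|. \tag{5.7}$$

*Proof.* By (5.5) and (5.6) with $s_0=0$,
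$$\|h_{0i}\|^2\ge n_i\frac{(1+c_i)^2}{s_i^2}\|Z_i\|^2=n_i\cot^2\frac{\theta_i}2\,\|Z_i\|^2.$$
When $c_i=0$, the same bound follows from (4.4) and the Cauchy–Schwarz inequality, because $Q\mathcal D^0=0$.

Next, $g(\boldsymbol\nabla\ln f_1,\boldsymbol\nabla\ln f_2)=g(Z_1,Z_2)+1$. Average (2.3) over the planes spanned by one basis vector of $\mathcal D^1$ and one of $\mathcal D^2$. By (2.5),
$$g(Z_1,Z_2)=\frac{\|h_{12}\|^2}{n_1n_2}-g(H_1,H_2).$$
Therefore
$$\begin{aligned}2\sqrt{n_1n_2}\,|g(Z_1,Z_2)|&\le2\|h_{12}\|^2+n_1\|H_1\|^2+n_2\|H_2\|^2\\&\le2\|h_{12}\|^2+\|h_{11}\|^2+\|h_{22}\|^2.\end{aligned}$$
The two estimates involve different components of $h$, so they can be added. □

## 6. Sharpness in Hyperbolic Space

By Theorem 5.1, equality cannot hold on an open set in the cases of main interest. We therefore construct submanifolds that come arbitrarily close to equality at a point.

Let $g_E$ and $\omega_E=g_E(\mathbf i\,\cdot,\cdot)$ be the standard forms on $\mathbb C^N$. For a smooth map $\psi$ into $\mathbb C^N$, put
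$$\psi^\#=(\psi^*g_E,\psi^*\omega_E).$$
As in [11], we use the fact that induced forms add: $(\psi_1,\psi_2)^\#=\psi_1^\#+\psi_2^\#$. All maps below are defined on sufficiently small neighbourhoods of the origin.

**Lemma 6.1.** *Let $g$ be a metric and $\omega=g(P\cdot,\cdot)$ a closed $2$-form near $0\in\mathbb R^n$. Suppose that the operator norm of $P$ at $0$ is less than $1$.*

(i) *There is a smooth map $\psi$ into some $\mathbb C^N$ with $\psi^\#=(g,\omega)$.*

(ii) *If $g=\kappa|dx|^2+O(|x|^3)$ with $\kappa>0$, and $\omega=O(|x|^3)$, then $\|D^2\psi(0)\|$ can be made arbitrarily small.*

*Proof.* (i) For small $\delta>0$, the constant pair $(g(0)-\delta|dx|^2,\omega(0))$ defines a positive definite Hermitian matrix, so it is induced by a linear map. After subtracting this pair, we may assume that $\omega(0)=0$.

By the Poincaré lemma, $\omega=\sum_adx_a\wedge d\lambda_a$ with $\lambda_a=O(|x|^2)$. The map $\chi=(\tau x_a+\mathbf i\lambda_a/\tau)_a$ satisfies
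$$\chi^\#=\Big(\tau^2|dx|^2+\tau^{-2}\sum_ad\lambda_a^2,\ \omega\Big).$$
Fix $\tau>0$ so small that $\gamma=g-\chi^*g_E$ is positive definite at $0$. By Nash's theorem, $\gamma$ is induced by a map $u$ into $\mathbb R^m\subset\mathbb C^m$. Since $u^*\omega_E=0$, we can take $\psi=(\chi,u)$.

(ii) Here no linear map is needed, and $\lambda_a=O(|x|^4)$. Thus $D^2\chi(0)=0$ and $\gamma=\kappa'|dx|^2+O(|x|^3)$ with $\kappa'>0$. By Taylor's formula, the matrix of $\gamma$ satisfies
$$\gamma(rx)=\kappa'I+r^3\Gamma(x,r),$$
where $\Gamma$ is smooth and $\Gamma(0,r)=0$. Apply Nash's theorem once, near $0\in\mathbb R^{n+1}$, to the metric
$$\sum_{a,b}(I+\Gamma(x,r))_{ab}\,dx_adx_b+dr^2,$$
and let $v(x,r)$ be the resulting immersion. For small $r>0$, the map
$$u_r(x)=\big(\sqrt{\kappa'-r^3}\,x,\ r^{5/2}v(x/r,r)\big)$$
induces $(\kappa'-r^3)I+r^3(I+\Gamma(x/r,r))=\gamma(x)$. Moreover, $\|D^2u_r(0)\|=O(r^{1/2})$. Take $\psi=(\chi,u_r)$. □

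**Proposition 6.1.** *Let $(M,g)$ carry a closed $2$-form $\omega=g(P\cdot,\cdot)$, and let the operator norm of $P$ at $p$ be less than $1$. Regard $T_pM$ as a real subspace of some $\mathbb C^N$ on which $(g_E,\omega_E)$ restricts to $(g_p,\omega_p)$. Let $h$ be a symmetric bilinear map from $T_pM$ to its orthogonal complement which satisfies (2.2), and (2.3) with $\bar R=0$, at $p$.*

*Then there are immersions $\psi$ of neighbourhoods of $p$ into complex Euclidean spaces, with $\psi^\#=(g,\omega)$, whose second fundamental forms at $p$ have norm arbitrarily close to $\|h\|$.*

*Proof.* Use normal coordinates at $p$, with orthonormal basis $\{e_a\}$. The second fundamental form of an isometric immersion $\psi$ at $p$ is then $D^2\psi(0)$.

Put $\varphi(x)=x+\frac12h(x,x)$. Since $h$ is normal-valued and satisfies (2.2),
$$(g,\omega)-\varphi^\#=(q,\Omega)+O(|x|^3),$$
where $q$ and $\Omega$ have homogeneous quadratic coefficients. The form $\Omega$ is closed, so $\Omega_{ab}=\partial_a\beta_b-\partial_b\beta_a$ with homogeneous cubics $\beta_a$.

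By (2.3), the metrics $g$ and $\varphi^*g_E$ have the same curvature tensor at $0$. Their first derivatives vanish there, so
$$\partial_a\partial_cq_{bd}+\partial_b\partial_dq_{ac}-\partial_a\partial_dq_{bc}-\partial_b\partial_cq_{ad}=0.$$
These are the classical Saint-Venant conditions. They give $q_{ab}=\partial_a\alpha_b+\partial_b\alpha_a$ with homogeneous cubics $\alpha_a$.

The assumption on $P$ makes the vectors $e_a,\mathbf ie_a$ linearly independent over $\mathbb R$. Hence there is a homogeneous cubic map $C$ with $g_E(C,e_a)=\alpha_a$ and $\omega_E(C,e_a)=\beta_a$. The map $\psi_0=\varphi+C$ satisfies
$$\psi_0^\#=(g,\omega)+O(|x|^3),\qquad D^2\psi_0(0)=h.$$

Fix a small $\kappa>0$. By Lemma 6.1(i), fix $\psi_1$ with $\psi_1^\#=(g-\kappa|dx|^2,\omega)$. For $0<\delta<1$,
$$(g,\omega)-(1-\delta)\psi_0^\#-\delta\psi_1^\#=(\delta\kappa|dx|^2,0)+O(|x|^3),$$
and the second component is closed. By Lemma 6.1(ii), this pair equals $\psi_2^\#$ for a map with $\|D^2\psi_2(0)\|^2<\delta$. Thus
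$$\psi=(\sqrt{1-\delta}\,\psi_0,\ \sqrt\delta\,\psi_1,\ \psi_2)$$
induces $(g,\omega)$ exactly, and $\|D^2\psi(0)\|^2=\|h\|^2+O(\delta)$. □

Proposition 6.1 does not apply to an invariant base, for which we need a different construction.

**Lemma 6.2.** *Let $n$ be a positive even integer, $\theta\in(0,\frac\pi2]$ and $\mu\ge0$. There is a family of warped products $O\times_fM_1$ with pointwise slant factors in complex Euclidean spaces, each with a point $p$ over $0\in O$, with the following properties. The base $O\subset\mathbb C$ is flat, invariant and totally geodesic, and $\dim M_1=n$. At $p$ we have $\theta_1=\theta$ and $\boldsymbol\nabla\ln f=\mu\,\partial/\partial x_1$, where $w=x_1+\mathbf ix_2$ is the coordinate on $O$. Along the family, at $p$,*
$$\|h_{01}\|^2\to n\mu^2\cot^2\frac\theta2,\qquad\|h_{11}\|\to0.$$

*Proof.* For $\mu=0$, take the product of $\mathbb C$ and a linear subspace of slant angle $\theta$. Let $\mu>0$ and $c=\cos\theta$. Choose $0<a_0<1$ and $b>\mu^2/(1-c)$, and put $r=a_0(1-c)/\mu$.

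Let $\nu:\mathbb R^n\to S^n$ be an inverse stereographic projection, scaled so that $r^2|d\nu|^2=\sigma(y)|dy|^2$ with $\sigma$ radial and $\sigma(0)=1-c$. Put
$$\gamma=(\sigma+c)|dy|^2,\qquad a=\mu r\,\frac{\sigma+c}\sigma.$$
Then $\gamma(0)=|dy|^2$, $a(0)=a_0$ and $da(0)=0$. At $0$ we also have $a^2|d\nu|^2=\frac{\mu^2}{1-c}|dy|^2$. Hence
$$\frac1{1-a^2}\Big(b\gamma-a^2|d\nu|^2-\frac{da^2}{1-a^2}\Big)$$
is a Riemannian metric near $0$. Let $v$ be an isometric immersion of this metric into a unit sphere.

The real vector-valued maps $F=(a\nu,\sqrt{1-a^2}\,v)$ and $G=(r\nu,0)$ satisfy
$$|F|=1,\quad F\cdot dG=0,\quad|dF|^2=b\gamma,\quad dF(U)\cdot dG(V)=\mu\gamma(U,V).$$
Define
$$\psi(w,y)=\big(wF(y)+G(y),\ \sqrt c\,y\big),$$
where $y$ in the last entry is viewed as a point of $\mathbb C^{n/2}$. The relations above give
$$\psi^*g_E=|dw|^2+f^2\gamma,\qquad f^2=1+2\mu x_1+b|w|^2,$$
$$\psi^*\omega_E=dx_1\wedge dx_2+c\sum_ldy^{2l-1}\wedge dy^{2l}.$$
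So $\psi$ has the required base, slant angle and gradient at $p=(0,0)$.

At $p$, the derivatives $\partial_{x_1}\partial_U\psi$ and $\partial_{x_2}\partial_U\psi$ both have squared length $b|U|^2$. By (2.4), their tangential parts are $\mu U$ and $0$. Also
$$\partial_U\partial_V\psi=-\frac\mu{a_0}\,g(U,V)\,(\nu(0),0,0),$$
with tangential part $-\mu g(U,V)\,\partial/\partial x_1$. Therefore
$$\|h_{01}\|^2=n(2b-\mu^2),\qquad\|h_{11}\|^2=n\mu^2(a_0^{-2}-1).$$
Let $a_0\to1$ and $b\to\mu^2/(1-c)$, and use $\frac{1+c}{1-c}=\cot^2\frac\theta2$. □

**Theorem 6.1.** *Let $n_0,\dots,n_k$ be positive even integers, and let $\vartheta_0\in[0,\frac\pi2]$, $\vartheta_i\in(0,\frac\pi2]$ and $\rho_i\ge0$. Assume $n_0\ge k$ if $\vartheta_0>0$, and $n_0\ge2k$ if $\vartheta_0=0$.*

*For every $\varepsilon>0$, some $\mathbb H^{2N+1}$ contains a multiply warped product with pointwise slant factors of these ranks, with $\theta_0\equiv\vartheta_0$, and with a point at which $\theta_i=\vartheta_i$, $\|Z_i\|=\rho_i$ and*
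$$\|h\|^2<\sum_{i=1}^kn_i\,\mathcal B(\vartheta_0,\vartheta_i)\rho_i^2+\varepsilon.$$
*Thus the right-hand side of (5.1) is the exact infimum of $\|h\|^2$ for these data.*

*Proof.* By Lemma 3.2, it is enough to work in $\mathbb C^N$. If $\vartheta_0=0$, take the product of $\mathbb C^{n_0/2-k}$ and $k$ submanifolds from Lemma 6.2.

Let $\vartheta_0>0$, and let $c_j,s_j,d_i$ refer to the angles $\vartheta_j$. Let $J$ be the standard complex structure on each $\mathcal D^j=\mathbb R^{n_j}$, and put $P=c_jJ$ on $\mathcal D^j$. Choose orthonormal vectors $e_1,\dots,e_k\in\mathcal D^0$ and put $Z_i=\rho_ie_i$.

*The form $h$.* Place $\mathcal D=\bigoplus_j\mathcal D^j$ isometrically in a large $\mathbb C^N$, so that $\omega_E$ restricts to $g(P\cdot,\cdot)$. Choose linear isometries $N_i:\mathcal D^i\to\mathbb C^N$ whose images are orthogonal to one another and to $\mathcal D+\mathbf i\mathcal D$. Put
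$$\tau_i=\max\Big\{0,\frac{c_0s_i^2-2c_is_0^2}{d_i}\Big\},\qquad\lambda_i=\frac{\sqrt{c_i\tau_i}}{s_i},\qquad H_i=\frac{\rho_i(\tau_i-c_0)}{s_0^2}\,QJe_i.$$
For $U,V\in\mathcal D^i$, define a symmetric form $h$ by
$$\begin{aligned}h(e_i,U)&=\rho_i\Big(\frac{c_i}{s_i^2}\,QJU+\lambda_iN_iJU\Big),\\ h(Je_i,U)&=\rho_i\Big(\frac{\tau_i}{s_i^2}\,QU-\lambda_iN_iU\Big),\\ h(U,V)&=g(U,V)H_i.\end{aligned}$$
Set $h(X,U)=0$ for $X\in\mathcal D^0$ orthogonal to $e_i$ and $Je_i$, and let all other components vanish.

The choice of $\lambda_i$ gives $g(h(e_i,U),h(Je_i,V))=0$. Hence, for $X,Y\in\mathcal D^0$,
$$g(h(X,U),h(Y,V))=S_i(X,Y)\,g(U,V), \tag{6.1}$$
where
$$S_i(X,Y)=\frac{\rho_i^2(c_i+\tau_i)}{s_i^2}\big[c_i\,g(X,e_i)g(Y,e_i)+\tau_i\,g(X,Je_i)g(Y,Je_i)\big].$$
It follows that
$$\|h\|^2=\sum_in_i\rho_i^2\Big(\frac{2(c_i+\tau_i)^2}{s_i^2}+\frac{(c_0-\tau_i)^2}{s_0^2}\Big)=\sum_in_i\mathcal B(\vartheta_0,\vartheta_i)\rho_i^2. \tag{6.2}$$
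Indeed, in the first case of (1.4) we have $c_i+\tau_i=s_i^2(c_0+c_i)/d_i$ and $c_0-\tau_i=2s_0^2(c_0+c_i)/d_i$. In the second case, $\tau_i=0$.

*The warped product.* Near the origin of $\mathcal D$, put
$$g=|dx|^2+\sum_if_i(x)^2\frac{|dy_i|^2}{(1+K_i|y_i|^2/4)^2}, \tag{6.3}$$
where
$$f_i(x)=1+Z_i\cdot x+\tfrac12S_i(x,x),\qquad K_i=\rho_i^2+\|H_i\|^2.$$
Let $\omega$ be the $2$-form with constant coefficients that equals $\omega_E|_{\mathcal D}$ at $0$. It is closed. Any immersion inducing $(g,\omega)$ has pointwise slant factors near $0$, with
$$\theta_0\equiv\vartheta_0,\qquad\cos\theta_i=c_if_i^{-2}(1+K_i|y_i|^2/4)^2.$$
It remains to check the two hypotheses on $h$ in Proposition 6.1.

*Condition (2.2).* At $0$, the only nonzero covariant derivatives of constant vector fields are $\nabla_XU=\nabla_UX=g(Z_i,X)U$ and $\nabla_UV=-g(U,V)Z_i$. Hence $\nabla\omega$ vanishes unless one argument lies in $\mathcal D^0$ and the other two lie in the same $\mathcal D^i$. The same is true of $T$. The remaining components are
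$$(\nabla_X\omega)(U,V)=-2g(Z_i,X)g(PU,V),$$
$$(\nabla_U\omega)(X,V)=-g(PZ_i,X)g(U,V)-g(Z_i,X)g(PU,V),$$
and
$$T(X,U,V)=g(Z_i,X)g(PU,V)+\tau_i\,g(JZ_i,X)g(U,V),$$
$$T(U,V,X)=(\tau_i-c_0)\,g(JZ_i,X)g(U,V).$$
These satisfy (2.2).

*Condition (2.3).* The images of the $h_{0i}$ are orthogonal to one another and to all the $H_j$. Also $g(H_i,H_j)=0=g(Z_i,Z_j)$ for $i\ne j$. So only two types of components can be nonzero on either side of (2.3). On $(X,U,V,Y)$, both sides equal $-S_i(X,Y)g(U,V)$, by (2.5) and (6.1). On $\mathcal D^i$, both sides are the tensor of constant curvature $K_i-\rho_i^2=\|H_i\|^2$. The right-hand side vanishes on $(X,Y,U,V)$ because (6.1) is symmetric in $U$ and $V$.

Proposition 6.1 and (6.2) now give the required submanifolds. □

*Remark* 6.1. In (6.3) we may replace $|dx|^2$ by $(1+|x|^4)|dx|^2$ without changing any of the data used at the origin. If all the angles lie in $(0,\frac\pi2)$ and all $\rho_i>0$, then every slant function is nonconstant. In this case Theorem 6.1, apart from the constancy of $\theta_0$, also holds for factors that are proper in the sense of [9].

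**Theorem 6.2.** *Let $n_0\ge4$, $n_1$ and $n_2$ be positive even integers. Prescribe angles $\theta_1,\theta_2\in(0,\frac\pi2]$ and a positive semidefinite matrix $(g(Z_i,Z_j))$ at a point. Among bi-warped products with pointwise slant factors and invariant base in hyperbolic spaces, having these data, the infimum of $\|h\|^2$ at that point is the right-hand side of (5.7).*

*Proof.* Put $m=n_0/2$ and choose $Z_1,Z_2\in\mathbb R^m$ with the given inner products. Choose real numbers $b_1,b_2$ with
$$b_1b_2=-Z_1\cdot Z_2,\qquad n_1b_1^2=n_2b_2^2=\sqrt{n_1n_2}\,|Z_1\cdot Z_2|.$$
The vectors $(Z_i,b_i)\in\mathbb R^{m+1}$ are orthogonal. Write them as $\mu_i\epsilon_i$, with $\mu_i\ge0$ and $\epsilon_1,\epsilon_2$ orthonormal.

Take the product of $\mathbb C^{m-1}$ and two submanifolds from Lemma 6.2, with parameters $(n_i,\theta_i,\mu_i)$. Identify its base with an open subset of $\mathbb C^{m+1}$, so that the $i$-th base line is $\mathbb C\epsilon_i$. Now restrict the base to $\mathbb C^m\times\{0\}$. At the origin, the gradient of $\ln f_i$ becomes $Z_i$.

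For $\mu_i>0$, the restriction multiplies $\|h_{0i}\|^2$ by $|Z_i|^2/\mu_i^2$. For $\mu_i=0$, this component stays zero. By (2.4), the restriction adds $n_ib_i^2$ to $\|h_{ii}\|^2$ and creates no other component. Along the families of Lemma 6.2,
$$\|h\|^2\to2\sum_{i=1}^2n_i\cot^2\frac{\theta_i}2\,|Z_i|^2+n_1b_1^2+n_2b_2^2.$$
This is the right-hand side of (5.7). Lemma 3.2 completes the proof. □

## 7. Some Applications

1. Suppose that $h_{0i}=0$, as in [9, Theorem 7.1]. Then (4.3) gives $(\cos\theta_i)Z_i=0$, so the terms $\cos^2\theta_i$ in (1.2) contribute nothing. Without this hypothesis, (1.2) fails even in hyperbolic spaces. Indeed, its coefficient tends to infinity as $\theta_0\to0$, whereas $\mathcal B(\theta_0,\theta_i)\to2\cot^2\frac{\theta_i}2$, and Theorem 6.1 applies.

2. By Lemma 3.2, a warped product $M_0\times_fM_1$ with pointwise slant factors in a Kaehler manifold satisfies
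$$\|h\|^2\ge n_1\mathcal A(\theta_0,\theta_1)\|\boldsymbol\nabla\ln f\|^2.$$
In $\mathbb C^N$ the same holds with $\mathcal B$. For all positive even $n_0,n_1$, these coefficients are optimal in their respective classes of ambient spaces. This supplies inequalities for the pointwise bi-slant warped products of [6], with no mixed totally geodesic condition.

3. For an invariant base, $\mathcal A(0,\theta)=2(\csc^2\theta+\cot^2\theta)$, which is the coefficient in (1.1). In $\mathbb C^N$ we obtain the stronger bound
$$\|h\|^2\ge2n(\csc\theta+\cot\theta)^2\|\boldsymbol\nabla\ln f\|^2,$$
and no larger coefficient works for all $N$. The ratio of the two coefficients is $(1+\cos\theta)^2/(1+\cos^2\theta)$, which tends to $2$ as $\theta\to0$. In particular, equality in (1.1) is impossible in $\mathbb C^N$ at any point where $\theta<\pi/2$ and $\boldsymbol\nabla f\ne0$. Unlike the space-form inequalities of [4], this bound contains no second derivatives of $f$.

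4. For an anti-invariant fibre,
$$\mathcal A(\theta_0,\tfrac\pi2)=\mathcal B(\theta_0,\tfrac\pi2)=\frac{2\cos^2\theta_0}{1+2\sin^2\theta_0}.$$
This replaces the coefficient $\cot^2\theta_0$ of the mixed totally geodesic case [9, 13]. At $\theta_0=0$ it reduces to Chen's constant $2$ for CR-warped products [3].
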